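\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\wrap}{\operatorname{wrap}}

\title{Carrying and Dividing:\\ A Short Proof of Exact Circuit Emulation by ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much of digital computation can a ReLU network reproduce exactly, and at what cost? Kratsios, Zvigelsky, and Hart answer this with a table of logical, analytic, tropical, and arithmetic gates, each of which can be replaced by a ReLU multilayer perceptron (MLP) of prescribed depth and width. We give a short, self-contained proof of their theorem. Every difficult row of the table reduces to one step: compare a register with a constant, then update the registers linearly. Carrying in this way gives addition and multiplication, and long division gives rounding and binary encoding.

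The argument also lowers the width of the encoder from exponential to linear in the precision, and that of the ceiling gate from exponential to five. Weights stay within one extra order of precision. We identify two entries of the table that require a particular reading, and one parameter count, outside the theorem's claim, that must be corrected.
\end{abstract}

\section{Introduction}

One way to measure the reasoning ability of a neural network is to ask which algorithms it can execute step by step. Kratsios, Zvigelsky, and Hart~\cite{KZH} model an algorithm as a circuit over finite-precision numbers. Their main theorem replaces each gate by a ReLU MLP that agrees with it exactly, overflow included, within a depth and width listed in a table.

Substituting networks for gates is immediate, so the content of the theorem is the table. Its proof in~\cite[Appendix A]{KZH} passes through more than thirty statements. Rounding is a minimum over exponentially many interval indicators, and the bit encoder runs many copies of the rounding network. Addition iterates XOR, AND, and a shift, signed addition converts to two's complement, and multiplication recurses on the adder. The maximum and the median are imported from other works. This suggests the following question.

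\begin{question}
Can a single elementary mechanism produce all the arithmetic in the table, within the stated bounds?
\end{question}

It can. On a grid, two ReLU layers compare a number with a constant exactly (Lemma~\ref{lem:ind}). Hence a program that alternates such comparisons with linear updates is an MLP, and its depth and width are found by counting rounds and registers (Lemma~\ref{lem:prog}). Two schoolbook procedures then suffice.
\begin{description}
\item[Carrying.] If a column holds at least its radix, subtract the radix and add one to the next column. This gives the adder and the multiplier.
\item[Dividing.] Compare a number with $c$, $2c$, and $3c$, and subtract the largest that fits. This gives the ceiling and the encoder.
\end{description}
Signs are handled by splitting a number into its positive and negative parts. The remaining gates need a one-line formula, a truth table, a tournament, or bubble sort. The proof quotes no result from~\cite{KZH} or elsewhere.

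\subsection{Related Literature}

\paragraph{Circuit Emulation}
The theorem, the gate list, and the notion of surgery are due to~\cite{KZH}, whose proof is the only earlier one we know of. The later compilation theorem of~\cite{KBKCS} concerns approximate emulation of real-valued circuits. Our comparison formula is, up to its slope, the half-line indicator of~\cite{KZH}. Several of the Boolean formulas, which are folklore, also appear there, as does the plan of the modular multiplier: multiply the magnitudes, round, and select bits.

\paragraph{Networks as Programs}
Describing a ReLU network by a program is an established device. See the max-affine arithmetic programs of Hertrich and Sering~\cite{HS} and, closest to Lemma~\ref{lem:prog}, the threshold-affine normal form of Bournez~\cite{Bournez}. Our division is the bit extraction of~\cite{BMM,BHLM}, taken two bits at a time. The tournament for the maximum is standard~\cite{ABMM,PZ}. So are parallel bubble sort~\cite[\S5.3.4]{Knuth} and the realization of sorting networks by ReLUs~\cite{Huy}. Our contribution is to arrange these tools so that they give the whole table briefly.

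\paragraph{Machine Precision}
Binary addition has a shallow ReLU implementation whose weights are exponential in the word length~\cite{Giannou}. Carrying one unit at a time avoids such weights. As in~\cite{KZH}, our networks evaluate their affine maps exactly. For networks that round internally, see~\cite{PPH}.

\section{Preliminaries}

\subsection{Digital Computing}
Fix an integer $q\ge1$, and put $\delta=2^{-q}$ and $K=2^{q+1}$. The machine numbers are
\[
\R_q=\delta\Z\cap(-K,K),
\]
and the largest is $M=K-\delta$. Every multiple of $\delta$ in $(-2K,2K)$ lies in $\R_{q+1}$.

The modular operations are $x+_{\R_q}y=\wrap(x+y)$ and $x\times_{\R_q}y=\wrap(xy)$, where
\[
\wrap(z)=\operatorname{sgn}(z)\cdot\Big(\delta\big\lfloor |z|/\delta+\tfrac12\big\rfloor \bmod K\Big).
\]
The definition in~\cite{KZH} leaves the representative modulo $K$ open. We take the sign and rounding rules from the multiplier constructed there. Passing to the least non-negative residue would cost one more comparison.

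\subsection{Circuits and Surgery}
A \emph{circuit} is a finite directed acyclic graph in which each computation node applies a gate to the values of its parents. These values may be tuples, and they must lie in the domain of the gate. A \emph{complete flawless surgery} replaces every computation node by a network whose inputs are matched bijectively with the parents of that node, and whose output is sent to its children. A \emph{ReLU feedforward network} is a circuit in which every gate is an affine map, possibly followed by $\sigma(t)=\max\{t,0\}$.

\subsection{Notation}
An \emph{MLP of depth $L\ge0$} is a map $A_L\circ\sigma\circ\dots\circ\sigma\circ A_0$, where the $A_i$ are affine and $\sigma$ acts coordinatewise. Its \emph{width} is the largest number of neurons in a hidden layer. Its \emph{parameters} are its weights and biases, and its \emph{size} is the number of non-zero parameters. An MLP \emph{emulates} a gate if the two agree on the domain of the gate. We write $[P]\in\{0,1\}$ for the truth value of $P$. The gates are defined in Appendix~\ref{a:gates}.

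\section{Main Results}

\begin{theorem}[Exact Circuit Emulation]\label{thm:main}
Let $\mathcal A$ be a circuit with gates from Table~\ref{tab}. Some complete flawless surgery replaces each computation node by an MLP obeying the third column of the table. The result is a ReLU feedforward network that reproduces the value of every node of $\mathcal A$. Outside the row marked~$\dagger$, all parameters lie in $\R_{q+1}$.
\end{theorem}

\begin{table}[tp]
\centering
\resizebox{\textwidth}{!}{%
\begin{tabular}{@{}lllc@{}}
\toprule
\textbf{Gate} & \textbf{Bounds in \cite{KZH}} & \textbf{Bounds proved here} & \textbf{Lemma}\\
\midrule
\multicolumn{4}{c}{\textbf{Affine and Logical Gates}}\\
Identity, constant & $1;\ 2n;\ 4n$ & $0;\ 0;\ n$ & \ref{lem:logic}\\
Left or right shift & $1;\ B;\ 2B-1$ & $0;\ 0;\ B-1$ & \ref{lem:logic}\\
NOT & $1;\ B;\ 3B$ & $0;\ 0;\ 2B$ & \ref{lem:logic}\\
AND, implication & $1;\ B;\ 4B$ & $1;\ B;\ 4B$ & \ref{lem:logic}\\
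OR & $1;\ B;\ 6B$ & $1;\ B;\ 5B$ & \ref{lem:logic}\\
NAND & $2;\ B;\ 6B$ & $1;\ B;\ 5B$ & \ref{lem:logic}\\
XOR & $2;\ 2B;\ 8B$ & $1;\ 2B;\ 6B$ & \ref{lem:logic}\\
Equality & $3;\ 2B;\ 9B$ & $1;\ 2B;\ 7B$ & \ref{lem:logic}\\
$\forall$, with $m\le B$ free bits & $5+B+D;\ B+W+3\cdot2^B;$ & $2;\ 2^B;$ & \ref{lem:forall}\\
 & \quad$13B+1+S+2^{2B+5}$ & \quad$3B+(B+2)2^B$ & \\
$\forall$, with any $m$ \ ($\dagger$) & $B+D+1;\ 2^{B+1}\max\{W,3\};$ & $D+2;\ 2^B\max\{W,2\};$ & \ref{lem:forall}\\
 & \quad$2^{B+1}(S+8)-18$ & \quad$2^{B+1}(S+2)+2$ & \\
\midrule
\multicolumn{4}{c}{\textbf{Analytic Gates}}\\
Indicator of $[a,\infty)$ & $2;\ 1;\ 5$ & $2;\ 1;\ 5$ & \ref{lem:ind}\\
Indicator of $[a,b]$ & $2;\ 2;\ 9$ & $2;\ 2;\ 8$ & \ref{lem:ind}\\
Indicator of a point & $4;\ 4n;\ 18n+5$ & $2;\ 2n;\ 6n+2$ & \ref{lem:ind}\\
Ceiling or floor & $q+6;\ K+1;\ 32(K+1)$ & $q+4;\ 5;\ 25q+106$ & \ref{lem:ceil}\\
\midrule
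\multicolumn{4}{c}{\textbf{Encoding and Decoding}}\\
Decoder & $1;\ 2q+2;\ 2q+10$ & $1;\ 2;\ 4q+5$ & \ref{lem:code}\\
Encoder & $3\lceil\log_2(2M+1)\rceil+9;\ 4(q+1)(32M+17);$ & $2q+3;\ 2q+5;$ & \ref{lem:code}\\
 & \quad$404M+256Mq+155q+171$ & \quad$5(2q+5)^2$ & \\
\midrule
\multicolumn{4}{c}{\textbf{Tropical Gates}}\\
Maximum or minimum of $n$ & $\lceil\log_2n\rceil;\ 3n;\ 16n$ & $\lceil\log_2n\rceil;\ 3n;\ 16n$ & \ref{lem:trop}\\
Median of $2n+1$ & $11n+3;\ 6n+3$ & $6n+3;\ 6n+3$ & \ref{lem:trop}\\
Majority of $n$ & $11\lfloor n/2\rfloor+4;\ 6\lfloor n/2\rfloor+3$ & $3n;\ 3n$ & \ref{lem:trop}\\
\midrule
\multicolumn{4}{c}{\textbf{Arithmetic Gates}}\\
Sum of $n\ge2$ words & $2Bn;\ B\lfloor\log_2n\rfloor$ & $2B(n-1);\ \max\{B,2\}$ & \ref{lem:words}\\
Product of two words & $B^2;\ B^2$ & $B^2-B+1;\ B(B+1)/2$ & \ref{lem:words}\\
$+_{\R_q}$ & $O(q);\ O(q)$ & $3;\ 4$ & \ref{lem:mod}\\
$\times_{\R_q}$ & $O(q^2);\ O(q^2)$ & $O(q^2);\ O(q^2)$ & \ref{lem:mod}\\
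\bottomrule
\end{tabular}}
\caption{Upper bounds, in the order depth; width; size. Size is omitted where \cite{KZH} gives none. The second column is Table~1 of \cite{KZH}, except that row $\dagger$ is its Sentence Verification lemma.}
\label{tab}
\end{table}

Theorem~1 of~\cite{KZH} asserts the depths and widths in the second column. To compare the columns, use $K\ge4$, $M\ge q+2$, $2M+1\ge2^{q+2}$, and $n\le2\lfloor n/2\rfloor+1$. Our bounds are at most those of~\cite{KZH} everywhere except in (i) and (iii) below, while (ii) explains why the quantifier has two rows.

\begin{proposition}[Reading the Original Table]\label{prop:read}\leavevmode
\begin{enumerate}
\item[(i)] For $B=1$ and $n\in\{2,3\}$, the printed adder bounds are attained with one skip connection. They cannot be attained without one.
\item[(ii)] Fix $q$. If the depth $5+B+D$ and width $B+W+3\cdot2^B$ for $\forall$ were valid for every $m$, within the class of MLPs with parameters in $\R_{q+1}$, then $\mathsf{NP}\subseteq\mathsf{P/poly}$.
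\item[(iii)] Every decoder of depth at most one has size at least $4q+5$. The printed size $2q+10$ is therefore impossible for $q\ge3$.
\end{enumerate}
\end{proposition}

Skip connections are allowed in~\cite[\S2.3.3]{KZH}, so (i) completes the adder row. Item (iii) concerns size, which the original theorem does not assert. As for (ii), the original table lists $\forall$ under logic on $B$ bits and has no separate parameter $m$, so we read that row with $m\le B$. For larger $m$, the tabulated bound is proved neither here nor in~\cite{KZH}, and row $\dagger$ recovers the bound that is proved there. With this reading, Theorem~\ref{thm:main} and item (i) give all of~\cite[Theorem 1]{KZH}.

\section{Applications}

The modular networks of~\cite{KZH} act on bit strings. Applying them to numbers requires the encoder, whose width there is of order $q2^q$. Theorem~\ref{thm:main} removes this exponential cost.

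\begin{corollary}[Polynomial Overhead in the Precision]
Suppose a circuit over $\R_q$ has $N$ computation nodes, each of which is a modular sum or product, a ceiling, an indicator in one variable, or a binary maximum or minimum. Then a ReLU feedforward network with $O(Nq^4)$ neurons and parameters in $\R_{q+1}$ emulates it exactly. If there are no products or ceilings, $O(N)$ neurons suffice.
\end{corollary}
\begin{proof}
Multiply depth by width in Table~\ref{tab}, and sum over the nodes.
\end{proof}

\section{Conclusion}

Exact finite-precision arithmetic in ReLU networks needs only comparisons and linear updates. Once the gates are written as carrying and long division, their depths and widths can be read directly from the procedures.

\paragraph{Future Work}
Carrying one unit at a time keeps the proof short and the weights small, but it is slow. It would be interesting to find the least depth of the adder and the multiplier when both the width and the precision of the weights are prescribed.

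\appendix

\section{Proof of Theorem~\ref{thm:main}}

It suffices to emulate each gate within the stated bounds. Indeed, substitute the emulators for the nodes, attaching one input to each parent. The new graph is acyclic, since we may order the emulators topologically and the neurons within each emulator by layer. By induction along this order, each emulator receives the same arguments as its gate. These lie in the domain of the gate, so the emulator returns the same value.

Outside row $\dagger$, every parameter below is one of
\[
0,\quad \pm2^j\ \ (-q\le j\le q+1),\quad \pm3\cdot2^j\ \ (-q\le j\le q),
\]
or, up to sign, a constant from $\R_q$ in the definition of the gate. All of these lie in $\R_{q+1}$.

\subsection{The Gates}\label{a:gates}

A \emph{word} is an element of $\{0,1\}^B$, identified with an integer in $[0,2^B)$. The connectives and equality act on words bit by bit. A shift moves each bit by one place and pads with zero. Sums and products of words are words, taken modulo $2^B$.\footnote{In the row $+^n$ of~\cite{KZH} we take $n$ to be the number of summands. It cannot count independent additions, whose $nB$ output bits would need a last hidden layer of width at least $nB$.}

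Let $\phi:\R^{B+m}\to\R$ be an MLP of depth $D$, width $W$, and size $S$. The associated \emph{quantifier gate} sends $y\in\{0,1\}^m$ to $[\forall x\in\{0,1\}^B:\phi(x,y)=1]$.

The identity, constant, and point-indicator gates act on $\R_q^n$. The other indicators, the ceiling, and the floor act on $\R_q$. All their defining constants lie in $\R_q$. The \emph{encoder} sends $x\in\R_q$ to the $2q+1$ bits of the integer $|x|/\delta$, together with the sign bit $[x\ge0]$. The \emph{decoder} returns the number with given magnitude bits and sign bit. The majority of $n$ bits is $[\sum_ix_i\ge n/2]$.

\subsection{Logical Gates}

\begin{lemma}[Affine Gates and Connectives]\label{lem:logic}
The identity, constants, shifts, connectives, and equality have emulators as in Table~\ref{tab}.
\end{lemma}
\begin{proof}
The identity, constants, shifts, and $\mathrm{NOT}(a)=1-a$ are affine. For bits $a$ and $b$,
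\begin{align*}
a\wedge b&=\sigma(a+b-1), & a\vee b&=1-\sigma(1-a-b),\\
(a\Rightarrow b)&=1-\sigma(a-b), & \mathrm{XOR}(a,b)&=\sigma(a-b)+\sigma(b-a).
\end{align*}
NAND is $1-\mathrm{AND}$, and equality is $1-\mathrm{XOR}$. Use one copy per coordinate.
\end{proof}

\begin{lemma}[Quantifiers]\label{lem:forall}
The quantifier gate has emulators as in both of its rows.
\end{lemma}
\begin{proof}
Let $m\le B$, and let $Y\subseteq\{0,1\}^m$ be the set on which the gate equals $1$. The gate is
\[
\sum_{a\in Y}\sigma\Big(1-\sum_{i:\,a_i=0}\sigma(y_i)-\sum_{i:\,a_i=1}\sigma(1-y_i)\Big),
\]
because the term indexed by $a$ is $[y=a]$. With the first layer shared among the terms, the depth is $2$, the width is at most $\max\{2m,2^m\}\le2^B$, and the size is at most $3m+(m+2)2^m$.

For arbitrary $m$, choose $\gamma>0$ smaller than every non-zero value of $|\phi-1|$ on $\{0,1\}^{B+m}$. The gate is
\[
\sigma\Big(1-\gamma^{-1}\sum_{x\in\{0,1\}^B}\big(\sigma(\phi(x,y)-1)+\sigma(1-\phi(x,y))\big)\Big).
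\]
This has depth $D+2$ and width at most $2^B\max\{W,2\}$. Absorbing a fixed $x$ into the biases of $\phi$ does not increase its size. Hence each $x$ contributes at most $2(S+1)+2$ non-zero parameters, and the outer bias and output weight contribute two more.
\end{proof}

\subsection{Analytic Gates}

\begin{lemma}[Indicators]\label{lem:ind}
If $t_1,\dots,t_k\in\delta\Z$, then
\[
[t_1\le0,\dots,t_k\le0]=\sigma\Big(1-2^q\sum_{i=1}^k\sigma(t_i)\Big).
\]
Consequently the three indicator gates have emulators as in Table~\ref{tab}.
\end{lemma}
\begin{proof}
The sum is $0$ if every $t_i\le0$, and is at least $\delta=2^{-q}$ otherwise. When each $t_i$ has the form $\pm(x_j-a)$, the network has depth $2$, width $k$, and size at most $3k+2$. A half-line, an interval, and a point of $\R_q^n$ need $k=1$, $2$, and $2n$ respectively.
\end{proof}

\paragraph{Comparison Programs}
A \emph{program} keeps a list of \emph{registers}, which always hold non-negative multiples of $\delta$ and are initially linear functions of the input. A \emph{round} starts with registers $r_1,\dots,r_k$ and makes $h$ comparisons $\theta_i=[r_{j_i}\ge c_i]$ with constants $c_i\in\delta\Z$. It then forms a new list of registers, each a fixed linear combination of the $r_j$ and the $\theta_i$. The \emph{load} of the round is $k+h$. The update in the last round is the output, and may be any affine map.

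\begin{lemma}[Programs Are MLPs]\label{lem:prog}
A program with $T$ rounds of load at most $w$ is computed by an MLP of depth $2T$ and width at most $w$. Up to sign, its non-zero parameters are $1$, $2^q$, the constants $c_i$, and the coefficients of the initialization and the updates.
\end{lemma}
\begin{proof}
Each round takes two layers. The first holds the values $\sigma(r_j)=r_j$ and $u_i=\sigma(c_i-r_{j_i})$. The second holds the $r_j$ again and the values $\sigma(1-2^qu_i)$, which equal $\theta_i$ by Lemma~\ref{lem:ind}. Substitute the update into the next affine map.
\end{proof}

\paragraph{Dividing}
Suppose $0\le r<4c$. The round \emph{divide $r$ by $c$} is
\begin{equation}\label{eq:div}
\theta_i=[r\ge ic]\quad(i=1,2,3),\qquad r\leftarrow r-c(\theta_1+\theta_2+\theta_3).
\end{equation}
It replaces $r$ by $r\bmod c$. The quotient $\lfloor r/c\rfloor\in\{0,1,2,3\}$ has high bit $\theta_2$ and low bit $\theta_1-\theta_2+\theta_3$.

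\begin{lemma}[Ceiling]\label{lem:ceil}
The ceiling and the floor have emulators of depth at most $q+4$, width $5$, and size at most $25q+106$.
\end{lemma}
\begin{proof}
One layer computes $t=\sigma(K-x)=K-x\in(0,4\cdot2^q)$. Keep $t$ in one register, and divide a copy $r$ successively by $2^q,2^{q-2},\dots,1$, where the last ratio is $2$ if $q$ is odd. After these $\lceil q/2\rceil+1$ rounds of load $5$, we have $r=t-\lfloor t\rfloor$. Output $K-t+r=\lceil x\rceil$.

By~\eqref{eq:div}, each of the at most $5(q+4)$ hidden neurons has at most five non-zero parameters, and the output has six. For the floor, use $\lfloor x\rfloor=-\lceil-x\rceil$.
\end{proof}

\subsection{Bit Encoder and Decoder}

\begin{lemma}[Encoding and Decoding]\label{lem:code}
The encoder and the decoder have emulators as in Table~\ref{tab}.
\end{lemma}
\begin{proof}
\emph{Encoder.} One layer supplies the registers $r=\sigma(x)+\sigma(-x)=|x|$ and $v=\sigma(-x)$. Note that $r<2\cdot4^q\delta$. For $j=q,\dots,0$, divide $r$ by $4^j\delta$ and store the two bits of the quotient. These are bits $2j+1$ and $2j$ of $|x|/\delta$. Bit $2q+1$ is zero and is dropped. In the last round, also compute the sign bit $1-[v\ge\delta]$.

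There are $q+1$ rounds. Each starts with $r$, $v$, and at most $2q-1$ stored bits, and makes at most four comparisons. So the depth is $2q+3$ and the width is at most $2q+5$. Each neuron and each output has at most five non-zero parameters, which gives the size.

\emph{Decoder.} Given magnitude bits $\beta_0,\dots,\beta_{2q}$ and sign bit $s$, put $\mu=\sum_j2^{j-q}\beta_j\in[0,K)$. Then $\sigma(\mu)-2\sigma(\mu-Ks)$ equals $\mu$ if $s=1$ and $-\mu$ if $s=0$. Its size is $2(2q+1)+3$.
\end{proof}

\subsection{Tropical Gates}

\begin{lemma}[Order Statistics]\label{lem:trop}
The maximum, minimum, median, and majority have emulators as in Table~\ref{tab}, with parameters in $\{0,\pm1,\pm2\}$.
\end{lemma}
\begin{proof}
For real $x$ and $y$,
\begin{equation}\label{eq:cmp}
x=\sigma(x)-\sigma(-x),\qquad \max\{x,y\}=y+\sigma(x-y),\qquad \min\{x,y\}=x-\sigma(x-y).
\end{equation}
For the maximum or minimum, run a knockout tournament in $\lceil\log_2n\rceil$ layers. It has $n-1$ matches of three neurons each, and at most one bye of two neurons per layer. Each contestant is a signed sum of at most three neurons, so a match costs at most $12$ weights and a bye at most $6$. The size is at most $12(n-1)+6\lceil\log_2n\rceil+3\le16n$.

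Bubble sort orders $N$ numbers in $N-1$ passes. Each pass sorts the pairs of positions $(i,i+1)$ for $i=1,\dots,N-1$ in turn. Schedule step $i$ of pass $p$ at time $i+2(p-1)\le3N$. Steps that share a position get distinct times in their original order, so the outcome is unchanged. By~\eqref{eq:cmp}, each time step is one layer of at most $2N+N/2$ neurons. Every order statistic thus has depth and width at most $3N$. The median is an order statistic, and the majority of $n$ bits is their $(\lfloor n/2\rfloor+1)$-st smallest.

In both networks, each neuron reads a signed sum of distinct neurons or the difference of two such sums. This gives the claim about parameters.
\end{proof}

\subsection{Binary Arithmetic}

\paragraph{Carrying}
Represent an integer modulo $2^B$ by integer registers in positional notation. Each register has a radix $\rho$, the product of the radices is $2^B$, and a register may temporarily exceed $\rho-1$. If $r'$ is the register above $r$, the round \emph{carry from $r$} is
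\[
\theta=[r\ge\rho],\qquad r\leftarrow r-\rho\theta,\qquad r'\leftarrow r'+\theta.
\]
At the top register the last update is omitted. Carrying preserves the represented number modulo $2^B$. Moreover,
\begin{equation}\label{eq:carry}
\text{if $r<(k+1)\rho$, then $k$ carries from $r$ leave $r<\rho$ and add at most $k$ to $r'$.}
\end{equation}
We always treat the registers from the least significant upwards.

\begin{lemma}[Sums and Products of Words]\label{lem:words}
The product of two words and the sum of $n\ge2$ words have emulators as in Table~\ref{tab}.
\end{lemma}
\begin{proof}
\emph{Product.} One layer computes the $B(B+1)/2$ products $a_ib_l=\sigma(a_i+b_l-1)$ with $i+l<B$. The registers
\[
r_j=\sum_{i+l=j}a_ib_l\le j+1\qquad(0\le j<B),
\]
each of radix $2$, represent $ab$ modulo $2^B$. Carry $j$ times from $r_j$. The register $r_0$ is already a bit. For $j\ge1$, the register $r_j$ holds at most $(j+1)+(j-1)=2j$ when its turn comes, so it ends as a bit by~\eqref{eq:carry}. There are $B(B-1)/2$ rounds, so the depth is $B^2-B+1$. Rounds occur only if $B\ge2$, and then their load is $B+1\le B(B+1)/2$.

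\emph{Sum.} Let $s_j\le n$ be the sum of the $j$-th bits of the summands. If $B=1$, carry $n-1$ times from $s_0$ with radix $2$, which has load $2$.

If $B\ge2$, use $B-1$ registers: $s_0+2s_1$ with radix $4$, and $s_2,\dots,s_{B-1}$ with radix $2$. Merging the first two columns leaves room for the comparison, so the load is $B$. Carry $n-1$ times from each register. A register of radix $\rho$ holds at most $n(\rho-1)+(n-1)<n\rho$ when its turn comes, so it ends below $\rho$ by~\eqref{eq:carry}. A final round splits the lowest register $r$ into its high bit $\theta=[r\ge2]$ and low bit $r-2\theta$. There are $(B-1)(n-1)+1\le B(n-1)$ rounds.
\end{proof}

\subsection{Modular Arithmetic}

\begin{lemma}[Modular Sums and Products]\label{lem:mod}
The gate $+_{\R_q}$ has an emulator of depth $3$ and width $4$. The gate $\times_{\R_q}$ has an emulator of depth and width $O(q^2)$.
\end{lemma}
\begin{proof}
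One layer computes $r_\pm=\sigma(\pm(x+y))<2K$, at most one of which is non-zero. One round then gives
\[
x+_{\R_q}y=\big(r_+-K[r_+\ge K]\big)-\big(r_--K[r_-\ge K]\big).
\]

For the product, encode $x$ and $y$, and pad $X=|x|/\delta$ and $Y=|y|/\delta$ to words of length $B=3q+1$. Compute $XY+2^{q-1}$ modulo $2^B$ by Lemma~\ref{lem:words}. Since
\[
|xy|/\delta+\tfrac12=2^{-q}(XY+2^{q-1})\qquad\text{and}\qquad K/\delta=2^{2q+1},
\]
bits $q,\dots,3q$ of this word are the magnitude bits of $x\times_{\R_q}y$. Decode them, using as sign bit the equality of the two input sign bits. If $xy=0$, the magnitude is zero and the sign is irrelevant.

Only bits pass between these stages, and $\sigma$ fixes bits. We may therefore pass the sign bits along in two extra neurons, and separate consecutive stages by a copying layer whose biases also supply the constant bits. Thus no weights are multiplied together, and the depth and width are $O(q^2)$.
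\end{proof}

Versions of these two gates on bit strings follow by attaching decoders and an encoder, which adds $O(q)$ to the depth and width. Lemmas~\ref{lem:logic}--\ref{lem:mod} cover every row of Table~\ref{tab}, and Theorem~\ref{thm:main} follows. \qed

\section{Proof of Proposition~\ref{prop:read}}

\emph{(i)} Let $t\le3$ be the sum of the input bits. Then $t\bmod2=t-2\sigma(1-\sigma(2-t))$, which has depth $2$, width $1$, and one skip connection.

Without a skip connection, an MLP of width at most $1$ has the form $g\circ\ell$, where $\ell$ is a real affine function and $g$ is monotone. We may take $g$ non-decreasing, and set the third bit to zero if there is one. Computing XOR then forces $\ell(0,1)>\ell(0,0)$ and $\ell(1,0)>\ell(1,1)$. This contradicts $\ell(0,1)+\ell(1,0)=\ell(0,0)+\ell(1,1)$.

\emph{(ii)} At each input length, a language in $\mathsf{coNP}$ has the form $\{y:\forall x\ C(x,y)=1\}$ for a Boolean circuit $C$ of polynomial size. Write $C$ with AND and NOT gates. Evaluating one gate per layer, and copying all earlier bits, turns $C$ into an MLP of polynomial depth and width with parameters in $\{0,\pm1\}$.

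Now eliminate the quantified bits one at a time, using the assumed bound with $B=1$. Each step adds at most $6$ to the depth and $7$ to the width. The final MLP decides the language, has polynomial depth and width, and has parameters in the fixed finite set $\R_{q+1}$. It can be evaluated exactly in polynomial time. Hence $\mathsf{coNP}\subseteq\mathsf{P/poly}$, and so $\mathsf{NP}\subseteq\mathsf{P/poly}$.

\emph{(iii)} The decoder is strictly increasing in each magnitude bit when $s=1$, and strictly decreasing when $s=0$. In particular, it is not affine. At depth one, a bit that feeds at most one hidden neuron can move the output in only one direction. So each of the $2q+1$ magnitude bits feeds at least two neurons. At least one weight from $s$ and two output weights are also needed, for a total of $4q+5$. \qed

\end{document}
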